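# Generic Identification and Estimation of Preferences in a Binary Choice Model under Uncertainty with Unobserved Information and Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies binary choice under uncertainty when the researcher observes none of the information behind agents' expectations. The data consist of a price, the choice and the outcome of the chosen action. Expectations are rational and bounded, and the preference shock has an unknown distribution and is independent of the agent's signal. The price is exogenous, and either it has large support or the shock has an analytic density. We show that, under a necessary and sufficient rank condition, the identified set of linear preference parameters is finite. If the shock has all exponential moments, this set is generically a single point. The distributions of the expected utility gain and of the shock are then generically identified up to a common shift, even when utility is nonparametric. For generic linear models satisfying the rank condition, we construct an estimator with no first-stage regression. It is root-$N$ consistent and asymptotically normal when willingness to pay lies in a known compact interval covered by the prices. Examples show that independence cannot be replaced by a median restriction and that normally distributed expectations defeat identification.

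## 1 Introduction

This paper asks whether preferences can be recovered from choices made under uncertainty when the researcher does not know what agents know. Manski (1991, 1993) and Ahn and Manski (1993) assumed that expectations are fulfilled and depend only on observed variables. Expectations can then be estimated by regression and inserted into a binary choice model. Ahn (1997) dispensed with a parametric shock distribution. Chen, Lee and Sung (2013) required only that the shock have conditional median zero, and obtained a two-stage maximum score estimator converging at the cube root rate. All of these methods need the agent's entire information set.

Later work has relaxed that requirement. Dickstein and Morales (2018) bounded preferences using a parametric shock distribution and an observed part of the information set. Gualdani and Sinha (2024) characterized an identified set through Bayes correlated equilibrium. Reynaert, Xu and Zhao (2025) obtained point identification from a finite mixture approximation of the information structure. In the generalized Roy model, expected gains have been separated from tastes through factor structures (Cunha, Heckman and Navarro (2005)), through the absence of unobserved cost heterogeneity (D'Haultfœuille and Maurel (2013)), or through separate observed shifters of benefits and costs (Eisenhauer, Heckman and Vytlacil (2015)).

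We use one exogenous price and no variable that shifts expectations. Neither the information structure nor the shock distribution is specified. Our main restrictions are that expectations are rational and bounded, that the shock is independent of the signal, and that a support or analyticity condition holds. Under these restrictions we obtain three results.

1. If the shock has all exponential moments, willingness to pay generically has only one decomposition into an expected utility gain and a taste shock, up to location. This holds for nonparametric utility, whose identified set we find exactly.
2. If utility is linear in a vector of outcomes, the identified set is finite if and only if an observable rank condition holds. This needs no genericity and no moments of the shock.
3. In generic linear models satisfying the rank condition, preferences can be estimated at the root-$N$ rate when willingness to pay lies in a known compact interval covered by the prices. With sub-Gaussian shocks and a price density whose tails decay at most exponentially, the rate is $N^{-1/2+\eta}$ for every $\eta>0$.

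The argument rests on an integrality restriction. For every candidate utility function, the data determine a meromorphic function. At the true utility, rational expectations make this function the logarithmic derivative of an entire moment generating function. Its residues must therefore be positive integers. We prove that bounded expectations always supply enough poles to restrict every direction allowed by the rank condition.

On the methodological side, the closest paper is Gassiat, Le Corff and Lehéricy (2022). They compared complex zeros to identify a light-tailed multivariate signal observed with unknown independent noise, under a condition excluding certain common zeros. We borrow that device, and our identification of the two distributions is a relative of their Theorem 1. Here the structural utility is unknown, only one potential outcome is observed, and, with linear utility, forecast errors need only be mean independent. To our knowledge, the use of integer residues to identify preferences, the finiteness theorem and the estimator are new.

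Several other ingredients are known. The ratio of Fourier transforms in (2.3) is familiar from measurement error models (Kotlarski (1967), Schennach (2004)). The price serves as a special regressor (Lewbel (2000)) and identifies marginal treatment effects (Heckman and Vytlacil (2005)). Analyticity replaces large support as in Fox, Kim, Ryan and Bajari (2012). Weighting by spacings follows Lewbel and Schennach (2007).

Section 2 describes the model and the estimator. Section 3 states the main results. Section 4 examines the assumptions through examples, Section 5 gives further applications, and Section 6 concludes. The Appendices contain the proofs.

## 2 A Binary Choice Model under Uncertainty with Unobserved Information

Action $j\in\{0,1\}$ yields an outcome $y_j\in\mathbb R^p$ and utility

$$U_j=u(j,y_j)-j(z+\varepsilon),$$

where $z$ is the price of action 1 and $\varepsilon$ is a preference shock. The coefficient on $z$ fixes the scale. The agent knows $z$, $\varepsilon$ and a signal $s$, which takes values in an arbitrary measurable space. The researcher observes $z$, the choice $d$ and $y=y_d$.

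The function $u$ belongs to a given real linear space $\mathcal U$ of measurable functions. The *linear model* has $\mathcal U=\{b'y:b\in\mathbb R^p\}$ and $u(j,y)=\beta'y$. A nonparametric example is the space of all bounded measurable functions. For $a\in\mathcal U$, define

$$\Delta a=a(1,y_1)-a(0,y_0),\qquad G_a=E(\Delta a\mid s),\qquad W=G_u,\qquad V=W-\varepsilon .$$

Thus $W$ is the expected utility gain and $V$ is willingness to pay. Under the assumptions of Section 3, the decision rule is

$$d=1\{V>z\}.\tag{2.1}$$

The identification analysis may be read conditionally on a value of observed covariates. Utility, information and the shock distribution may all vary freely with that value.

Throughout, a prime denotes transposition, $\partial$ differentiation, and $i$ the imaginary unit. For $\zeta\in\mathbb C$, let

$$F(\zeta)=Ee^{\zeta W},\qquad B_a(\zeta)=E\big(G_ae^{\zeta W}\big),\qquad R_a=B_a/F.\tag{2.2}$$

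Price variation reveals the distribution of $V$ and the marginal treatment effect $m_a(v)=E(\Delta a\mid V=v)$. For real $t$ near zero, independence of $\varepsilon$ and $s$ gives

$$R_a(it)=\frac{E[m_a(V)e^{itV}]}{E e^{itV}}.\tag{2.3}$$

Hence the meromorphic function $R_a$ is identified for every $a$. Since $G_u=W$,

$$R_u=\partial F/F.\tag{2.4}$$

The residues of $R_u$ are therefore the multiplicities of the zeros of $F$.

We now describe the estimator for the linear model. Write $G=E(y_1-y_0\mid s)$, and let $B$, $R$ and $m$ be the corresponding $p$-vectors. When $\varepsilon$ has all exponential moments, put

$$L(\zeta)=Ee^{-\zeta\varepsilon},\qquad M(\zeta)=Ee^{\zeta V}=F(\zeta)L(\zeta),\qquad A(\zeta)=E[m(V)e^{\zeta V}]=B(\zeta)L(\zeta).$$

Because $\beta'B=\partial F$, the function $D=\partial M-A'\beta$ equals $F\,\partial L$. Consequently

$$A\,D=M\,B\,\partial L.\tag{2.5}$$

At each zero of $M$, either $A=0$ or $\partial M=A'\beta$. We can thus regress $\partial M$ on $A$ across the zeros of $M$, without knowing which zeros come from information and which from tastes.

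Sort a random sample $(z_n,d_n,y_n)$, $n=1,\dots,N$, by price, and let $\ell_n=z_{n+1}-z_n$. Let $h_\zeta(v)=\chi(v)e^{\zeta v}$, where $\chi$ is a cutoff function specified in Section 3. Define

$$\widehat M(\zeta)=\sum_{n<N}\ell_n\,\partial_vh_\zeta(z_n)\,d_n,\qquad \widehat A(\zeta)=\sum_{n<N}\ell_n\,\partial_vh_\zeta(z_n)\,y_n .$$

Given a radius $\rho>0$, set $\widehat w(\zeta)=(\rho-|\zeta|)_+\|\widehat A(\zeta)\|^2$. The estimator is

$$\widehat\beta=\arg\min_{b\in\mathbb R^p}\sum_{\zeta:\widehat M(\zeta)=0}\widehat w(\zeta)\,\big|\partial\widehat M(\zeta)-\widehat A(\zeta)'b\big|^2.\tag{2.6}$$

Zeros are always counted with multiplicity. This is a weighted least squares problem with design matrix

$$\widehat Q_\rho=\sum_{\zeta:\widehat M(\zeta)=0}\widehat w(\zeta)\operatorname{Re}\big[\overline{\widehat A(\zeta)}\,\widehat A(\zeta)'\big].$$

We set $\widehat\beta=0$ if $\widehat M\equiv0$ or this matrix is singular. Let $w$ and $Q_\rho$ be the population counterparts of $\widehat w$ and $\widehat Q_\rho$.

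## 3 Identification, Rate of Convergence and Asymptotic Distribution

**Assumption 1.**

- **C1.** The price $z$ is independent of $(s,\varepsilon,y_0,y_1)$, and $\varepsilon$ is independent of $s$.
- **C2.** For every $a\in\mathcal U$, the variables $a(j,y_j)$ are integrable and $E(\Delta a\mid s,\varepsilon)=G_a$.
- **C3.** For every $a\in\mathcal U$, the variable $G_a$ is bounded.
- **C4.** The price has a density $f$ that is positive on a given nonempty open interval $I$. Either (a) $P(V\in I)=1$, or (b) $\varepsilon$ has a density that is real analytic on $\mathbb R$.

Condition C2 says that the shock carries no further information about expected gains. In the linear model it lets the variance and shape of forecast errors depend on both $s$ and $\varepsilon$. The bounds in C3 need not be known, and outcomes themselves may be unbounded. Condition C4(b) covers normal and logistic shocks and permits an arbitrarily short price interval.

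These conditions and those of Chen, Lee and Sung (2013) are not nested. We assume more about the shock and the price, and much less about information. Example 2 shows that their median restriction is insufficient once information is unobserved.

A *structure* is a utility $u\in\mathcal U$ together with a distribution of $(z,s,\varepsilon,y_0,y_1)$ satisfying Assumption 1. Two structures are *equivalent* if they generate the same distribution of $(z,d,y)$. Stars mark objects belonging to a second structure. An identified set collects the values of an object over all structures equivalent to the true one.

Call a structure *simple* if all zeros of $F$ are simple. Call it *separated* if, in addition, $\varepsilon$ has all exponential moments and $L$ has no zero in common with $F$. With normal shocks the two notions coincide. Finally, define the identified subspace

$$\mathcal N=\{a\in\mathcal U:\ m_a(V)\text{ is almost surely constant}\}.$$

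**Theorem 1 (Identification of Preferences and Expectations).** *Let Assumption 1 hold.*

*(a) If two simple structures are equivalent, then $u^*-u\in\mathcal N$. Moreover, $(W^*,\varepsilon^*)$ has the distribution of $(W+c,\varepsilon+c)$, where $c=E\Delta(u^*-u)$.*

*(b) Every structure equivalent to a separated structure is simple.*

*(c) The identified set of $u$ contains $u+\mathcal N$. It equals $u+\mathcal N$ if the true structure is separated.*

*(d) Take any structure, and withhold the signal from a fraction $\alpha$ of agents chosen independently of everything else. This leaves $\mathcal N$ unchanged. For all but countably many $\alpha\in(0,1)$, the resulting structure is simple, and it is separated if $\varepsilon$ has all exponential moments.*

Part (d) is the sense in which we use the word *generic*. By part (b), when the truth is separated, no genericity condition is imposed on its competitors.

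By Lemma 2 below, $u+\mathcal N$ consists of the utilities $u^*$ for which $E(\Delta u^*\mid W)-W$ is constant. This ambiguity would remain even if each agent reported $W$ up to a common unknown constant. For instance, suppose that the structure is separated, that $\mathcal U$ consists of bounded functions, and that $y_0$ is constant. Suppose also that $E[\varphi(y_1)\mid W]=0$ implies $\varphi(y_1)=0$ for bounded $\varphi$. Then $u(1,y_1)$ is identified almost surely up to an additive constant.

For the linear model, let $\mathcal B$ be the identified set of $\beta$, and consider the following rank condition.

- **C5.** The matrix $\operatorname{Var}(m(V))$ is positive definite.

This condition is equivalent to $\mathcal N=\{0\}$. When $p=1$, it holds exactly when $W$ is not constant.

**Theorem 2 (Finiteness of the Identified Set).** *Let Assumption 1 hold in the linear model. If C5 holds, then $\mathcal B$ is finite. Otherwise $\mathcal B$ contains a line. If C5 holds and the true structure is separated, then $\mathcal B=\{\beta\}$ and the distributions of $W$ and $\varepsilon$ are identified.*

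A single price can therefore identify the weights on any number of unobserved expectations. We next turn to estimation.

**Assumption 2.**

- **C6.** $E\|y_j\|^4<\infty$ for $j=0,1$, and $f$ is continuous on $I$.
- **C7.** Either (a) $V$ lies almost surely in a known compact interval $J\subset I$, or (b) $I=\mathbb R$, $Ee^{c_0\varepsilon^2}<\infty$ and $f(v)\ge c_1e^{-c_2|v|}$ for some positive $c_0,c_1,c_2$.

The cutoff $\chi$ is a twice continuously differentiable function with values in $[0,1]$. It equals one on $J$ and is supported on a compact interval $K\subset I$. Under C7(a) it is fixed. Under C7(b) we take $J=[-T_N,T_N]$ and $K=[-T_N-1,T_N+1]$ with $T_N=(\log N)^{2/3}$, and keep the first two derivatives of $\chi$ bounded uniformly in $N$.

**Theorem 3 (Rate of Convergence).** *Let Assumptions 1 and 2 hold in the linear model.*

*(a) If C5 holds and the structure is separated, then $Q_\rho$ is nonsingular for all sufficiently large $\rho$.*

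*(b) Fix any $\rho$ for which $Q_\rho$ is nonsingular. Under C7(a), $\widehat\beta-\beta=O_p(N^{-1/2})$. Under C7(b), $\widehat\beta-\beta=O_p(N^{-1/2+\eta})$ for every $\eta>0$.*

*(c) Under the conditions of (a), let $\widehat\rho$ be the first positive integer for which the smallest eigenvalue of $\widehat Q_\rho$ exceeds $N^{-1/4}$. With probability tending to one, $\widehat\rho$ is the first positive integer for which $Q_\rho$ is nonsingular.*

These rates do not involve the dimension of the signal or the smoothness of expectations as a function of it.

To state the limit distribution, let $\lambda=\partial D/\partial M$ and define

$$H_1(v)=\sum_{\zeta:F(\zeta)=0}w(\zeta)\operatorname{Re}\big[\overline{A(\zeta)}\,(v-\lambda(\zeta))\,h_\zeta(v)\big],\qquad H_2(v)=\sum_{\zeta:F(\zeta)=0}w(\zeta)\operatorname{Re}\big[\overline{A(\zeta)}\,h_\zeta(v)\big],$$

$$\psi=\partial H_1(z)\,d-\partial H_2(z)\,\beta'y,\qquad \Gamma(v)=\operatorname{Var}(\psi\mid z=v),\qquad \Omega=2\int_K\frac{\Gamma(v)}{f(v)}\,dv.$$

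Construct $\widehat\psi_n$ by substituting $\widehat M$, $\widehat A$ and $\widehat\beta$, and summing over the zeros of $\widehat M$ at which $\|\widehat A\|>N^{-1/4}$. Let

$$\widehat\Omega=\frac N2\sum_{n<N:\,z_n\in K}\ell_n^2\,(\widehat\psi_{n+1}-\widehat\psi_n)(\widehat\psi_{n+1}-\widehat\psi_n)'.$$

**Theorem 4 (Asymptotic Distribution).** *Let C1–C6 and C7(a) hold in the linear model, let the structure be separated, and let $Q_\rho$ be nonsingular. Then*

$$\sqrt N(\widehat\beta-\beta)\overset{d}{\longrightarrow}N\big(0,\,Q_\rho^{-1}\Omega Q_\rho^{-1}\big),$$

*and $\widehat Q_\rho^{-1}\widehat\Omega\widehat Q_\rho^{-1}$ consistently estimates the variance.*

Theorems 3 and 4 hold for each fixed structure. We do not claim uniformity over structures.

## 4 Analytical Examples

In this section $p=1$, $y_0=0$ and $I=\mathbb R$ in all examples. The price is independent of all other primitive variables.

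**Example 1 (Every finite cardinality occurs).** Let $\xi_1,\dots,\xi_q$ be independent Bernoulli$(1/2)$ variables, and let $e$ be an independent standard normal variable. Put $y_1=\xi_1$. For $k\in\{1,\dots,q\}$, take

$$s=\xi_1+\dots+\xi_k,\qquad \beta=k,\qquad \varepsilon=e-(\xi_{k+1}+\dots+\xi_q).$$

Then $G=s/k$ and $V=\xi_1+\dots+\xi_q-e$, so these $q$ structures are equivalent.

The function $R(\zeta)=e^\zeta/(1+e^\zeta)$ has residue one at $i\pi$. In any equivalent structure, $F^*$ must vanish at that point, and by (2.4) the multiplicity is $\beta^*$. Since $F^*L^*=M$ has a zero of order $q$ there, $\mathcal B=\{1,\dots,q\}$. Thus the word "finite" in Theorem 2 cannot be improved without a further condition.

**Example 2 (A median restriction is insufficient).** Let $s=G=\pm1/2$ with equal probabilities. Let $y_1\in\{-1,1\}$ have conditional mean $G$, let $\beta=1$, and let $\varepsilon$ be an independent standard normal variable. Here $F(\zeta)=\cosh(\zeta/2)$, so the structure is separated and $\mathcal B=\{1\}$.

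Now replace independence of $\varepsilon$ and $s$ by $\operatorname{Med}(\varepsilon\mid s,z)=0$. For $g\in[1/2,1]$, generate $s^*\in\{-g,g\}$ and $y_1$, jointly with $G$ and independently of $\varepsilon$, according to

$$P(s^*=g\mid G)=\tfrac12(1+G/g),\qquad P(y_1=1\mid s^*,G)=\tfrac12(1+s^*).$$

With $V=G-\varepsilon$, the distribution of $(y_1,V)$ does not depend on $g$.

Let $\mu(g)$ be the median of $V$ given $s^*=g$. Put $b=\mu(g)/g$ and $\varepsilon^*=bs^*-V$. Symmetry gives $\operatorname{Med}(\varepsilon^*\mid s^*,z)=0$, and by construction $E(y_1\mid s^*,\varepsilon^*)=s^*$. Hence $b$ rationalizes the data.

Given $s^*=g$, the variable $V$ is a mixture of $N(1/2,1)$ and $N(-1/2,1)$, with weight $1/2+1/(4g)$ on the first. Therefore $\mu$ is continuous, $\mu(1/2)=1/2$ and $\mu(1)<1/2$. The identified set now contains the interval $[1/2,1]$.

**Example 3 (Normal expectations).** For $b\in(1/2,2)$, take independent variables $s\sim N(0,1/b)$, $e\sim N(0,2-1/b)$ and $\varepsilon\sim N(0,2-b)$. Put $y_1=s+e$ and $V=bs-\varepsilon$. For every $b$, the pair $(y_1,V)$ is normal with variances 2 and covariance 1. Among C1–C5 only C3 fails, and a whole interval of coefficients fits the data.

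Among simple structures with sub-Gaussian expectations, a normal component is the only further ambiguity in the distribution of $W$. In the next theorem, constants count as normal variables.

**Theorem 5 (Unbounded Expectations).** *Assume C1, C2 and C4(a), and replace C3 by the requirement that every $G_a$ be sub-Gaussian. If two simple structures are equivalent, then one of $W$ and $W^*$ is distributed as the other plus an independent normal variable. In the linear model with $p=1$, they have $\beta^*=\beta$ unless $W$ is normal.*

## 5 Further Applications

**Heterogeneous preferences.** A random coefficient makes the composite shock heteroskedastic in the unobserved expectation. Let $p=1$ and $W=\beta G$, where $\beta$ is now a random variable known to the agent. Keep the definitions $F(\zeta)=Ee^{\zeta W}$ and $B(\zeta)=E(Ge^{\zeta W})$.

**Theorem 6 (Random Coefficient).** *Consider the models with the following properties:*

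- *$\beta$, $s$ and $\varepsilon$ are mutually independent, and $z$ is independent of $(\beta,s,\varepsilon,y_0,y_1)$;*
- *outcomes are integrable, $E(y_1-y_0\mid\beta,s,\varepsilon)=G$, and C4 holds;*
- *$\beta$ and $G$ are bounded, nonnegative and not almost surely zero;*
- *zero is the unique median of $\varepsilon$.*

*Within the subclass in which $B$ and $F$ have no common zero, the distributions of $\beta$, $G$ and $\varepsilon$ are identified. If $G$ is not constant, then setting $\beta=0$ for an independently chosen fraction $\alpha$ of agents produces a member of this subclass for all but countably many $\alpha\in(0,1)$.*

**Games of incomplete information.** Suppose that a player's gain from entry is $\beta Y_2-z-\varepsilon$, where $Y_2\in\{0,1\}$ is the rival's action. Suppose that $z$ and $\varepsilon$ are private to the player, independent of each other, and jointly independent of $(s,Y_2)$. The researcher observes $z$. The signal $s$ may contain unobserved market conditions, information about the rival, and any device that selects an equilibrium.

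With $y_1=Y_2$ and $y_0=0$, conditions C1–C3 hold. If C4 holds, $\beta\ne0$ and beliefs are not constant, Theorem 2 confines the strategic effect to a finite set. It identifies the effect when the structure is separated. Neither the information structure nor the selection rule has to be specified.

**Errors in variables.** Suppose that $V=\beta'G-\varepsilon$ and $y=G+e$ are observed, with $\varepsilon$ independent of $G$ and $E(e\mid G,\varepsilon)=0$. Adding an artificial price with full support gives our model with $y_0=0$. Theorems 2 and 5 thus provide, under their tail and zero conditions, counterparts of the identification theorem of Reiersøl (1950). They allow heteroskedastic measurement error of unknown form and use no instrument.

## 6 Conclusions

With bounded rational expectations, independent shocks and suitable price variation, choices and realized outcomes place integer restrictions on preferences. Under a rank condition these leave finitely many linear utilities, whatever agents know. With light-tailed shocks they generically leave one. When willingness to pay lies in a known compact interval covered by the prices, that utility can be estimated at the parametric rate. Efficient weighting of the zeros, estimation with continuous conditioning variables, and inference that remains valid near normally distributed expectations are open questions.

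## Appendix A. Preliminary Lemmas

Assumption 1 is maintained in this appendix.

**Lemma 1.** *Equivalent structures have the same distribution of $V$ and the same functions $m_a$ and $R_a$. Their functions $F$ have the same set of zeros.*

*Proof.* Let $\nu_a(S)=E[\Delta a\,1\{V\in S\}]$. By C1, for almost every $v\in I$,

$$E(d\mid z=v)=P(V>v),\qquad E[a(d,y)\mid z=v]=Ea(0,y_0)+\nu_a((v,\infty)).\tag{A.1}$$

The right-hand sides are right-continuous. The data therefore determine the restrictions to $I$ of $\nu_a$ and of the law of $V$, and in particular $P(V\in I)$. If this probability is one, both measures are determined.

Otherwise both structures satisfy C4(b). Writing $f_\varepsilon$ for the shock density, the two measures have densities $E[G_af_\varepsilon(W-v)]$ and $Ef_\varepsilon(W-v)$. These are real analytic, because $W$ and $G_a$ are bounded and $f_\varepsilon$ extends holomorphically to a neighborhood of each compact interval. They are thus determined by their values on $I$. In either case $m_a$ is determined as a Radon–Nikodym derivative.

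By C1 and C2, for all real $t$,

$$E(\Delta a\,e^{itV})=B_a(it)\,Ee^{-it\varepsilon},\qquad Ee^{itV}=F(it)\,Ee^{-it\varepsilon}.\tag{A.2}$$

This proves (2.3). By C3, $B_a$ and $F$ are entire, so (2.3) determines $R_a$ on $\mathbb C$.

Every pole of any $R_a$ is a zero of $F$. By (2.4), every zero of $F$ is a pole of $R_u$. The zero set of $F$ is therefore the union over $a\in\mathcal U$ of the poles of $R_a$, which is determined. ∎

**Lemma 2.** *For $a\in\mathcal U$ and $c\in\mathbb R$, the following are equivalent: $m_a(V)=c$ almost surely; $R_a\equiv c$; $E(G_a\mid W)=c$ almost surely.*

*Proof.* The first statement implies the second by (2.3). The second says that $E[(G_a-c)e^{itW}]=0$ for all real $t$. By uniqueness of Fourier transforms, this is equivalent to the third. By (A.2), it also gives $E[(\Delta a-c)e^{itV}]=0$ for all $t$, which implies the first. ∎

The next lemma shows that the poles detect every direction outside $\mathcal N$.

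**Lemma 3.** *If $R_a$ is entire, then it is a real constant, and hence $a\in\mathcal N$.*

*Proof.* Choose $C>0$ with $|G_a|\le C$. Let $[l,r]$ be the smallest closed interval containing $W$ almost surely. Define

$$g(\zeta)=\max\{l\operatorname{Re}\zeta,\ r\operatorname{Re}\zeta\}-\log|F(\zeta)|\ \ge0.$$

Then $\log|R_a|\le\log C+g$ on $\mathbb C$, and $|R_a|\le C$ on the real line. The choice of $l$ and $r$ gives $g(t)=o(|t|)$ as real $t\to\pm\infty$.

On the closed right half-plane, $g=-\log|\Phi|$, where $\Phi(\zeta)=e^{-r\zeta}F(\zeta)$ is analytic and bounded by one. The logarithm of the modulus of a bounded analytic function on a half-plane is at most the Poisson integral of its boundary values. Apply this on $\{\operatorname{Re}\zeta>\sigma\}$ at the point $2T$, where $0\le\sigma\le T$:

$$g(2T)\ge\frac1\pi\int_{\mathbb R}\frac{(2T-\sigma)\,g(\sigma+i\tau)}{(2T-\sigma)^2+\tau^2}\,d\tau\ge\frac1{5\pi T}\int_{-T}^Tg(\sigma+i\tau)\,d\tau .$$

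Integrating over $\sigma$, and treating the left half-plane in the same way, gives

$$\int_{-T}^T\!\int_{-T}^T g(\sigma+i\tau)\,d\tau\,d\sigma\le5\pi T^2\,[g(2T)+g(-2T)].$$

If $|\zeta|\le T/2$, the disc of radius $T/2$ around $\zeta$ lies in this square. Since $R_a$ is entire, $\log|R_a|$ is subharmonic, and so

$$\log|R_a(\zeta)|\le\log C+20\,[g(2T)+g(-2T)]=o(T).$$

Thus $R_a$ has exponential type zero.

An entire function of exponential type $\theta$ that is bounded by $C$ on the real line is bounded by $Ce^{\theta|\operatorname{Im}\zeta|}$ everywhere (Boas (1954, Theorem 6.2.4)). Hence $R_a$ is bounded, and Liouville's theorem gives $R_a\equiv R_a(0)=EG_a$. Lemma 2 completes the proof. ∎

## Appendix B. Proofs of the Identification Results

**Proof of Theorem 1.** (a) By Lemma 1, $R_{u^*}=\partial F^*/F^*$ and $R_u=\partial F/F$ have the same poles. All of these are simple with residue one. Hence $R_{u^*-u}$ is entire. By Lemma 3, it equals $c=E\Delta(u^*-u)$, and $u^*-u\in\mathcal N$.

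Since $F^*(0)=F(0)=1$, integration gives $F^*(\zeta)=e^{c\zeta}F(\zeta)$. So $W^*$ has the law of $W+c$. By (A.2), $Ee^{-it\varepsilon^*}=Ee^{-it(\varepsilon+c)}$ except possibly at the isolated zeros of $F(it)$. Continuity extends this equality to all $t$. The joint law follows from independence.

(b) The variable $V^*$ has the law of $V$, and $W^*$ is bounded. Thus $\varepsilon^*=W^*-V^*$ has all exponential moments, and $F^*L^*=FL$ on $\mathbb C$. Each zero of $F^*$ is a zero of $F$ by Lemma 1. By separation it is a simple zero of $FL$, and therefore a simple zero of $F^*$.

(c) Let $a\in\mathcal N$, so that $E(G_a\mid W)=c$ for some $c$. Keep $(z,y_0,y_1)$ and set $u^*=u+a$, $s^*=W$ and $\varepsilon^*=\varepsilon+c$. For each $\tilde a\in\mathcal U$, conditions C1 and C2 give

$$E(\Delta\tilde a\mid W,\varepsilon)=E(G_{\tilde a}\mid W),$$

which is bounded. In particular, $W^*=W+c$ and $V^*=V$. The new structure satisfies Assumption 1 and is equivalent to the original. For a separated structure, the reverse inclusion follows from (a) and (b).

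(d) An uninformed agent has expectation $EG_a$ for every $a$. Conditions C1–C3 and C4(b) are preserved. Condition C4(a) is preserved because $I$ is convex and $W$ is independent of $\varepsilon$. The function $B_a-(EG_a)F$ is multiplied by $1-\alpha$, so $\mathcal N$ is unchanged by Lemma 2.

Put $F_0(\zeta)=e^{-\zeta EW}F(\zeta)$. The new generating function is

$$e^{\zeta EW}\,[(1-\alpha)F_0(\zeta)+\alpha].$$

If $F_0\equiv1$, it has no zeros. Otherwise any multiple zero lies in the countable set $\{\partial F_0=0\}$. When $L$ is entire, any zero shared with $L$ lies in the countable set $\{L=0\}$. For each fixed $\zeta$, the equation $(1-\alpha)F_0(\zeta)+\alpha=0$ has at most one solution $\alpha$. Only countably many values of $\alpha$ are therefore excluded. ∎

**Proof of Theorem 2.** If C5 fails, Theorem 1(c) shows that $\mathcal B$ contains a line. The assertion about separated structures follows from Theorem 1, with $c=0$ because $u^*=u$. It remains to show that, under C5, $\mathcal B$ is a bounded subset of a closed discrete set.

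*Step 1: discreteness.* Let $\Lambda$ be the set of $b\in\mathbb R^p$ such that all poles of $b'R$ are simple and have integer residues. Lemma 1 and (2.4) give $\mathcal B\subset\Lambda$. Laurent coefficients are linear in $b$, so $\Lambda$ is a closed additive subgroup of $\mathbb R^p$. Such a subgroup either is discrete or contains a line through the origin.

Suppose that $tb\in\Lambda$ for all real $t$. Then all residues of $b'R$ vanish, so $b'R$ is entire. Lemma 3 and C5 give $b=0$. Hence $\Lambda$ is discrete.

*Step 2: boundedness.* Choose $h>0$ with $P(|V|\le h)>0.9$. Choose $t_1\in(0,0.3/h]$ such that $Ee^{itV}\ne0$ for $|t|\le t_1$. On this range define $\Psi(t)=i\int_0^tR(i\tau)\,d\tau$. These objects depend only on the distribution of the data.

Take $b\in\mathcal B$ and a structure that rationalizes it. By (2.4), $Ee^{itW^*}=\exp(b'\Psi(t))$. Since $W^*$ and $\varepsilon^*$ are independent, there is a real number $e$ with $P(|W^*-e|\le h)\ge0.9$. Therefore

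$$\big|Ee^{it(W^*-e)}-1\big|\le|t|h+0.2\le\tfrac12\qquad(|t|\le t_1).$$

The function $b'\Psi(t)-ite$ is a continuous logarithm of this characteristic function and vanishes at zero. It is thus the principal logarithm, and its modulus is at most one. Eliminating $e$ yields

$$\sup_{|t|\le t_1}\big|b'\{\Psi(t)-(t/t_1)\Psi(t_1)\}\big|\le2.$$

The left-hand side is a seminorm in $b$. It vanishes only if $b'R$ is constant, which forces $b=0$ by Lemma 2 and C5. It is therefore a norm, and $\mathcal B$ is bounded. ∎

## Appendix C. Proofs of the Rate of Convergence and Asymptotic Distribution

Let $\ell_*$ be the largest length among the intervals $[z_n,z_{n+1}]$ that meet $K$. Let $\delta_N$ be the supremum over $|\zeta|\le\rho+1$ of the errors in $\widehat M$, $\widehat A$ and their first two derivatives.

**Lemma 4.** *Let Assumptions 1 and 2 hold in the linear model. Under C7(a), $\delta_N=O_p(N^{-1/2})$ and $\ell_*=O_p(\log N/N)$. Moreover, for every function $g$ of bounded variation supported on $K$,*

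$$N\sum_{n<N}\ell_n^2\,g(z_n)\overset{p}{\longrightarrow}2\int_K\frac{g(v)}{f(v)}\,dv.\tag{C.1}$$

*Under C7(b), $\delta_N=O_p(N^{-1/2+\eta})$ for every $\eta>0$.*

*Proof.* Enlarge $K$ by a fixed small amount inside $I$, and let $f_*$ be the minimum of $f$ on the enlarged interval. Divide that interval into cells with lengths between $3\log N/(Nf_*)$ and twice this number. There are at most $N$ cells, and each is empty with probability at most $N^{-3}$. Hence, with probability tending to one, $K\subset[z_1,z_N]$ and $\ell_*\le12\log N/(Nf_*)$. We work on this event.

Consider (C.1) under C7(a). The values of the price distribution function at the ordered prices can be represented as $S_n/S_{N+1}$. Here $S_n$ is a partial sum of independent standard exponential variables $E_n$. Uniform continuity of $f$ gives

$$N\ell_n=\frac{E_{n+1}}{f(z_n)}(1+o_p(1))$$

uniformly over $z_n\in K$. By the strong law of large numbers, the measure placing mass $E_{n+1}^2/N$ at $S_n/S_{N+1}$ converges weakly to twice Lebesgue measure on $[0,1]$. The function $g/f^2$ is bounded and has countably many discontinuities. A change of variables proves (C.1).

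Next, under either part of C7, every $g$ of bounded variation supported on $K$ satisfies

$$\Big|\sum_{n<N}\ell_ng(z_n)-\int g(v)\,dv\Big|\le\ell_*\operatorname{TV}(g),\tag{C.2}$$

where TV denotes total variation. The regression functions in (A.1) have bounded variation. Since $h_\zeta$ has compact support, Fubini's theorem gives

$$\int\partial_vh_\zeta(v)E(d\mid z=v)\,dv=Eh_\zeta(V),\qquad \int\partial_vh_\zeta(v)E(y\mid z=v)\,dv=E[G\,h_\zeta(V)].\tag{C.3}$$

Given the prices, the pairs $(d_n,y_n)$ are independent and have uniformly bounded fourth moments. On $|\zeta|=\rho+2$, the conditional mean squared errors of $\widehat M$ and $\widehat A$ around the quantities in (C.3) are therefore at most

$$C_N\Big(\sum_{z_n\in K}\ell_n^2+\ell_*^2\Big).\tag{C.4}$$

Here $C_N=O(1)$ under C7(a), and $C_N=e^{O(T_N)}=N^{o(1)}$ under C7(b).

Under C7(a), the quantities in (C.3) equal $M$ and $A$, and (C.1) shows that (C.4) is $O_p(N^{-1})$.

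Under C7(b), $V$ is sub-Gaussian. The quantities in (C.3) then differ from $M$ and $A$ by $O(e^{-cT_N^2})=o(N^{-1})$ for some $c>0$. Also $1/f_*=N^{o(1)}$ and $\sum_{z_n\in K}\ell_n^2\le\ell_*(2T_N+2+\ell_*)$. Thus (C.4) is $O_p(N^{-1+2\eta})$ for every $\eta>0$.

Finally, by Cauchy's integral formula, $\delta_N^2$ is at most a constant times the integrated squared error on $|\zeta|=\rho+2$. The conditional Markov inequality completes the proof. ∎

**Proof of Theorem 3.** (a) We have $b'Q_\rho b=\sum_{M(\zeta)=0}w(\zeta)|A(\zeta)'b|^2$. The kernels of $Q_\rho$ therefore decrease with $\rho$. A vector $b$ in all of them satisfies $b'A=0$ at every zero of $M$.

By separation, $b'B$ then vanishes at every zero of $F$, and these zeros are simple. Thus $b'R$ is entire, and Lemma 3 and C5 give $b=0$. A decreasing family of subspaces of $\mathbb R^p$ with trivial intersection is eventually trivial.

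(b) Choose a circle of radius in $(\rho,\rho+1)$ on which $M$ has no zero. By Lemma 4 and Rouché's theorem, the zeros of $\widehat M$ inside it converge in probability to those of $M$, with multiplicities. The weight is continuous and vanishes for $|\zeta|\ge\rho$. Hence $\widehat Q_\rho\to_pQ_\rho$.

Write $\widehat D=\partial\widehat M-\widehat A'\beta$. The normal equations give

$$\widehat Q_\rho(\widehat\beta-\beta)=\sum_{\zeta:\widehat M(\zeta)=0}\widehat w(\zeta)\operatorname{Re}\big[\overline{\widehat A(\zeta)}\,\widehat D(\zeta)\big].\tag{C.5}$$

At each zero with positive weight, $|M(\zeta)|\le\delta_N$. Identity (2.5) then gives $\|A(\zeta)\|\,|D(\zeta)|=O(\delta_N)$, and so $\|\widehat A(\zeta)\|\,|\widehat D(\zeta)|=O_p(\delta_N)$. The number of such zeros is bounded with probability tending to one. Thus $\widehat\beta-\beta=O_p(\delta_N)$, and Lemma 4 gives the rates.

(c) Under separation, the zeros of $M$ are of two kinds. A zero $\zeta$ of $F$ is a simple zero of $M$. Exactly one zero $\widehat\zeta$ of $\widehat M$ converges to it, and Taylor's formula gives

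$$\widehat\zeta-\zeta=-\widehat M(\zeta)/\partial M(\zeta)+O_p(\delta_N^2).\tag{C.6}$$

Near a zero of $L$, of any multiplicity, $R$ is bounded and $A=RM$. Every zero $\widehat\zeta$ of $\widehat M$ converging to such a point therefore satisfies

$$\widehat A(\widehat\zeta)=O_p(\delta_N).\tag{C.7}$$

Since $(\rho-|\zeta|)_+$ is Lipschitz, (C.6) and (C.7) imply $\widehat Q_\rho-Q_\rho=O_p(\delta_N)=o_p(N^{-1/4})$. Applying this to the finitely many integers up to the first nonsingular one proves the claim. ∎

**Proof of Theorem 4.** By (C.7), zeros converging to zeros of $L$ contribute $O_p(\delta_N^3)$ to (C.5). At a zero $\zeta$ of $F$ we have $D(\zeta)=0$. Equation (C.6) then gives

$$\widehat D(\widehat\zeta)=\widehat D(\zeta)-\lambda(\zeta)\widehat M(\zeta)+O_p(N^{-1}).$$

The right-hand side is $O_p(N^{-1/2})$, so the other factors in (C.5) may be replaced by their limits. Substituting the definitions of $\widehat M$ and $\widehat A$ yields

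$$Q_\rho(\widehat\beta-\beta)=\sum_{n<N}\ell_n\psi_n+o_p(N^{-1/2}).$$

Conditional moments of $(d,y)$ given $z=v$ have the form $E[\xi_01\{V\le v\}+\xi_11\{V>v\}]$ for integrable variables $\xi_0$ and $\xi_1$. Thus $\mu(v)=E(\psi\mid z=v)$ and $\Gamma(v)$ have bounded variation. Both are supported on $K$.

By (C.3), $\int\mu(v)\,dv$ is the real part of a linear combination of the values $D(\zeta)-\lambda(\zeta)M(\zeta)$ at zeros of $F$. These values are zero. By (C.2), the conditional mean of $\sqrt N\sum\ell_n\psi_n$ given the prices is $O_p(\sqrt N\ell_*)=o_p(1)$. By (C.1), its conditional variance converges to $\Omega$.

The sum of the conditional fourth moments of its terms is at most a constant times

$$N^2\sum_{z_n\in K}\ell_n^4\le(N\ell_*^2)\,N\sum_{z_n\in K}\ell_n^2=o_p(1).\tag{C.8}$$

Lyapunov's theorem, applied conditionally, gives the normal limit. Bounded convergence of conditional characteristic functions makes it unconditional.

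For variance estimation, first put $\psi_n$ in place of $\widehat\psi_n$ in $\widehat\Omega$. By bounded variation of $\mu$ and $\Gamma$, the conditional mean of the resulting matrix is

$$N\sum_{n<N}\ell_n^2\,\Gamma(z_n)+O(N\ell_*^2)=\Omega+o_p(1).$$

Its summands are conditionally one-dependent, so (C.8) shows that the conditional variance of each entry tends to zero.

By (C.7), with probability tending to one, the threshold defining $\widehat\psi_n$ retains exactly the zeros converging to zeros of $F$ at which $A\neq0$. Every zero of $F$ is of this kind, since $\beta'A=L\,\partial F\ne0$ there. Hence $\|\widehat\psi_n-\psi_n\|\le o_p(1)(1+\|y_n\|)$ uniformly in $n$. Finally,

$$N\sum_{z_n\in K}\ell_n^2\big(1+\|y_n\|^2+\|y_{n+1}\|^2\big)=O_p(1),$$

so the replacement changes $\widehat\Omega$ by $o_p(1)$. ∎

## Appendix D. Proofs of the Further Results

We use the following consequence of Hadamard's factorization theorem (Boas (1954, Chapter 2)). If two nonzero entire functions of order at most $k$ have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most $k$.

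**Proof of Theorem 5.** The functions $F$ and $B_a$ are entire of order at most two. Under C4(a), the proof of Lemma 1 is unchanged. Hence $F$ and $F^*$ have the same zeros, all simple, and

$$F^*(\zeta)=F(\zeta)\exp(c\zeta+\sigma\zeta^2/2).$$

The constants $c$ and $\sigma$ are real because both functions are positive on the real line. If $\sigma\ge0$, then $W^*$ is distributed as $W$ plus an independent $N(c,\sigma)$ variable. If $\sigma<0$, interchange the two structures.

If $W$ is not normal, Hadamard's theorem shows that $F$ has a zero. When $p=1$, both $\beta R$ and $\beta^*R$ have residue one at that zero. Thus $\beta^*=\beta$. ∎

**Proof of Theorem 6.** The derivation of (2.3) in Lemma 1 applies with $(s,\beta)$ in place of $s$. It identifies $R=B/F$. When $B$ and $F$ have no common zero, the poles of $R$ give the zeros of $F$ with their multiplicities.

Since $F$ has order at most one, the law of $W$ is determined up to a shift. By (A.2), the law of $\varepsilon$ is determined up to the same shift. The median restriction makes this shift zero. Thus $F$ and $B=RF$ are identified.

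For every integer $k\ge0$, independence and nonnegativity give

$$\frac{\partial^{k+1}F(0)}{\partial^kB(0)}=\frac{E\beta^{k+1}\,EG^{k+1}}{E\beta^k\,EG^{k+1}}=\frac{E\beta^{k+1}}{E\beta^k},$$

with positive denominators. This determines all moments of $\beta$. The identity $EW^k=E\beta^k\,EG^k$ then determines those of $G$. Both variables are bounded, so their distributions are identified.

For the last assertion, the modified functions are $(1-\alpha)F+\alpha$ and $(1-\alpha)B+\alpha EG$. Any common zero is a zero of $B-(EG)F$. This entire function has derivative $E\beta\cdot\operatorname{Var}(G)>0$ at the origin, so it has countably many zeros. Each of them is a zero of $(1-\alpha)F+\alpha$ for at most one $\alpha$. ∎

## References

Ahn, H. (1997). Semiparametric estimation of a single-index model with nonparametrically generated regressors. *Econometric Theory* 13.

Ahn, H. and C. F. Manski (1993). Distribution theory for the analysis of binary choice under uncertainty with nonparametric estimation of expectations. *Journal of Econometrics* 56.

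Boas, R. P. (1954). *Entire Functions*. Academic Press.

Chen, L.-Y., S. Lee and M. J. Sung (2013). Maximum score estimation of preference parameters for a binary choice model under uncertainty. arXiv:1304.5747. Revised version in *Econometrics Journal* 17 (2014).

Cunha, F., J. Heckman and S. Navarro (2005). Separating uncertainty from heterogeneity in life cycle earnings. *Oxford Economic Papers* 57.

D'Haultfœuille, X. and A. Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics* 174.

Dickstein, M. J. and E. Morales (2018). What do exporters know? *Quarterly Journal of Economics* 133.

Eisenhauer, P., J. Heckman and E. Vytlacil (2015). The generalized Roy model and the cost-benefit analysis of social programs. *Journal of Political Economy* 123.

Fox, J. T., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166.

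Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50. arXiv:2006.14226.

Gualdani, C. and S. Sinha (2024). Identification in discrete choice models with imperfect information. *Journal of Econometrics* 244. arXiv:1911.04529.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Lewbel, A. and S. Schennach (2007). A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics* 136.

Manski, C. F. (1991). Nonparametric estimation of expectations in the analysis of discrete choice under uncertainty. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

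Manski, C. F. (1993). Dynamic choice in social settings: learning from the experiences of others. *Journal of Econometrics* 58.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Reynaert, M., W. Xu and H. Zhao (2025). Estimating choice models with unobserved expectations over attributes. Toulouse School of Economics Working Paper 1571.

Schennach, S. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.
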